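# Ruling Out Suboptimal Actions Is Not Horizon-Free: Tight Bounds for Best Policy Identification with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often an agent with a generative model must try the suboptimal actions of a discounted Markov Decision Process (MDP) in order to identify the optimal policy. If the optimal value function were known, each state would reduce to a bandit problem, and it has been claimed that the bandit number of trials also suffices when it is unknown. We prove that no algorithm has this property, and we find the exact power of the horizon $H=1/(1-\gamma)$ that is lost.

Relative to the bandit cost of rejecting the suboptimal actions, the loss is $H^2$. Relative to the full cost of solving the bandit problems, it is $H^{4/3}$ for the number of suboptimal samples and $H$ for the regret. One efficient algorithm attains all of these factors, up to logarithms and a gap-independent additive term. Our lower bounds match them up to $H^{o(1)}$, even with known transitions and unlimited free samples of the optimal actions. In finite-horizon MDPs all of the factors are polylogarithmic.

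## 1 Introduction

A basic aim of reinforcement learning (RL) theory is to explain what makes a long-horizon problem harder than a collection of bandit problems. Three explanations are familiar: some states are hard to reach, values are large, and evaluating even the optimal policy takes many samples.

Each of these can be set aside. A generative model reaches every state. Bounds stated through the variance of the next-state value account for its scale. Evaluating the optimal policy is free if we count only samples of suboptimal actions, as in regret analysis, or whenever a bad action is what makes an experiment costly. We ask whether any dependence on the horizon remains.

In a bandit, an arm with gap $\Delta$ and variance $\sigma^2$ can be discarded after about $\sigma^2/\Delta^2$ pulls [EMM06; GGL12]. Zanette, Kochenderfer and Brunskill [ZKB19] brought bounds of this kind to discounted MDPs. They bound the sample complexity of their algorithm, BESPOKE, by a sum over state-action pairs in which the suboptimal pairs contribute bandit terms. Their Theorem 2 presents each summand as the number of samples allocated to the pair. Their Section 6 concludes that the suboptimal pairs together receive what a bandit algorithm that knew $V^\star$ would give them.

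Their proof exhibits one sufficient allocation, so it bounds only the sum. We show that the stronger conclusion fails for every algorithm, and we determine what replaces it. We use two benchmarks, both computed with $V^\star$ known. The *rejection* benchmark adds up the bandit terms of the suboptimal actions. The *identification* benchmark also includes the term of the best action in each state. The table gives the smallest factor over each benchmark that an algorithm can guarantee on all instances.

| Cost | Benchmark | Discounted | Finite horizon |
|---|---|---|---|
| Samples of one suboptimal action | its own bandit term | $H^2$ | $1$ |
| All suboptimal samples, or regret | rejection | $H^2$ | $1$ |
| All suboptimal samples | identification | $H^{4/3}$ | $1$ |
| Regret | identification | $H$ | $1$ |

The loss comes from a circularity. The agent needs $V^\star$ to tell which samples are free, and it needs many free samples to learn $V^\star$. In a finite-horizon problem it can start from the last step. We build discounted MDPs with no such starting point: the location of the suboptimal noisy actions is a secret shared among the rewards of all noisy actions. The agent learns nothing about that location until it has sampled many of them heavily.

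Our algorithm cannot avoid oversampling some suboptimal actions, so it controls them in groups. It repeatedly selects a group of pairs whose *average* gap is provably comparable to their confidence width, and doubles their sample counts. Selecting a group takes one planning call and no experimental design program.

## 2 Notation and Preliminaries

We consider an MDP with $S$ states, discount $\gamma$, horizon $H=1/(1-\gamma)$, and between $2$ and $A$ actions per state. A call to the generative model at a pair $x=(s,a)$ returns a reward $R\in[0,1]$ with mean $r_x$ and a next state $s'\sim p_x$. We assume that the optimal policy $\pi^\star$ is unique, and define

$$\Delta_x=V^\star(s)-Q^\star_x,\qquad \sigma_x^2=\operatorname{Var}\big(R+\gamma V^\star(s')\big),\qquad \psi_x(c)=\frac{\sigma_x^2}{c^2}+\frac Hc .$$

Up to logarithms, $\psi_x(c)$ samples estimate $Q^\star_x$ within $c$ when $V^\star$ is known.

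Let $\bar\Delta_x=\Delta_x$ for a suboptimal pair. For an optimal pair, let $\bar\Delta_x$ be the smallest positive gap at its state. Set $\Delta_{\min}=\min_x\bar\Delta_x$. The *bandit term* of $x$ is $b_x=\psi_x(\bar\Delta_x)$, which is at least $1$.

Let $N_x$ be the number of samples that an algorithm takes at $x$. For $q\in[0,1]$, its cost and the rejection and identification benchmarks are

$$\mathrm{Cost}_q=\sum_{x:\Delta_x>0}N_x\Delta_x^q,\qquad \mathcal R_q=\sum_{x:\Delta_x>0}b_x\Delta_x^q,\qquad \mathcal I_q=\sum_x b_x\bar\Delta_x^q .$$

Thus $\mathrm{Cost}_0$ is the number of suboptimal samples and $\mathrm{Cost}_1$ is the regret. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $S,A,H,1/\delta$ and $1/\Delta_{\min}$, where $\delta$ is the failure probability.

We use the following standard telescoping identity; see, for example, [Kak03].

**Lemma 1 (Value Difference).** *Let $V'$ be the value of a policy in an MDP with rewards $r'$, transitions $p'$ and discount $\gamma$. Let $w_x$ be its expected discounted number of visits to $x$ from a start state $s_0$. Then $\sum_x w_x=H$, and for every function $V$,*

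$$V'(s_0)-V(s_0)=\sum_{x=(s,a)}w_x\big(r'_x+\gamma\,{p'_x}^{\!\top}V-V(s)\big).$$

## 3 Sampling Strategy Given a Value Estimate

### 3.1 Oracle Strategy

Suppose that we hold a function $U$ with $0\le U-V^\star\le\epsilon$. Sample counts $n=n_x$ will be powers of two, with $n\ge2$. Let $\hat r_x,\hat p_x$ be the empirical reward and transition, and let $\hat\sigma_x$ be the sample standard deviation of $R+\gamma U(s')$. Define

$$CI_x=(\hat\sigma_x+\epsilon)\sqrt{\frac{2\iota_n}{n}}+\frac{4H\iota_n}{n},\qquad \iota_n=\ln\frac{8SA(\log_2n)^2}{\delta}. \tag{1}$$

**Lemma 2 (Confidence Intervals).** *With probability at least $1-\delta$, the following hold for all pairs, all counts, and all $U,\epsilon$ with $0\le U-V^\star\le\epsilon$:*

1. *$|\hat r_x+\gamma\hat p_x^\top V^\star-Q^\star_x|\le CI_x$.*
2. *If $CI_x>c$, then $n\le72\,\iota_n\max\{\psi_x(c),\epsilon^2/c^2\}$.*

The proof is in Appendix A. We call this event the *good event*.

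If an oracle supplied $U$ at any requested accuracy, successive elimination would discard each suboptimal pair after $\tilde O(b_x)$ samples. In two settings, rollouts that use only optimal actions can serve as this oracle.

**Proposition 1 (Two Horizon-Free Settings).** *In each case below there is a procedure with the stated guarantee, holding with probability at least $1-\delta$.*

1. *In an undiscounted MDP with $H$ known layers, it identifies $\pi^\star$ with $N_x=\tilde O(b_x)$ for every suboptimal pair.*
2. *In a discounted MDP, given a deterministic policy $\pi$, it does not accept if $\pi\ne\pi^\star$. If $\pi=\pi^\star$, it accepts with $N_x=\tilde O(b_x)$ for every suboptimal pair.*

### 3.2 Algorithm Strategy

Without an oracle, the agent must improve $U$ itself. Consider the empirical MDP with rewards $\hat r+CI$, restricted to a set of active actions that contains $\pi^\star$. Let $\overline V$ be its optimal value, and let $w$ be the visit vector of a deterministic optimal policy from a start state $s_0$.

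Apply Lemma 1 with $V=V^\star$. On the good event, the term in parentheses lies in $[-\Delta_x,\,2CI_x-\Delta_x]$. Using this first for $\pi^\star$ and then for the maximizing policy gives

$$0\le\overline V(s_0)-V^\star(s_0)\le2\sum_xw_xCI_x-\sum_xw_x\Delta_x. \tag{2}$$

If $\sum_xw_xCI_x$ is small from every start state, then $\overline V$ improves on $U$. Otherwise we must sample some of the pairs that make this sum large. Inequality (2) bounds their gaps only on average, with weights $w_x$. To turn this into a bound on cost, we sample a *cohort*: a set of pairs with equal counts, similar widths and similar weights.

## 4 Algorithm

The algorithm, COHORT, runs in episodes. Episode $k$ uses the intervals (1) with $U=U_k$ and $\epsilon=\epsilon_k$. To *double* a pair is to sample it until its count has doubled. A state is *settled* if it has exactly one active action.

**Algorithm 1: COHORT**

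*Input:* $\delta$. Sample every pair twice and make it active. Set $U_1\equiv H$ and $\epsilon_1=H$.

For $k=1,2,\dots$:

1. Double each active pair until $CI_x\le\epsilon_k$. Deactivate $x=(s,a)$ if $\hat r_x+\gamma\hat p_x^\top U_k<U_k(s)-2\epsilon_k$. If all states are settled, return the active actions.
2. Double each active pair until $CI_x\le\epsilon_k$. At settled states, continue until $CI_x\le\epsilon_k/(16H)$.
3. Solve the empirical MDP on the active actions with rewards $\hat r+CI$, obtaining $\overline V$ and a deterministic policy. Let $w$ be its empirical visit vector from the start state that maximizes $Z=\sum_xw_xCI_x$.
4. If $Z\le\epsilon_k/4$, set $U_{k+1}=\overline V$ and $\epsilon_{k+1}=\epsilon_k/2$, and begin the next episode.
5. Otherwise, take the pairs with $CI_x>\epsilon_k/(16H)$ and $w_x>1/(16S)$. Partition them into cohorts by the value of $(n_x,\lceil\log_2CI_x\rceil,\lceil\log_2w_x\rceil)$. Double every pair in the cohort with the largest $\sum w_xCI_x$, and go to Step 2.

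**Theorem 1 (COHORT Is Correct).** *On the good event, $0\le U_k-V^\star\le\epsilon_k$ in every episode, and no optimal pair is deactivated. Every pair that survives Step 1 of episode $k$ has $\Delta_x\le4\epsilon_k$. Each pair is doubled $\tilde O(1)$ times, and the algorithm returns $\pi^\star$ after $\tilde O(SA)$ planning calls.*

The proof is an induction over episodes and appears in Appendix B.

## 5 Sample Complexity Analysis

Counts, widths and weights in Step 5 each take logarithmically many rounded values. Hence the number of cohorts is always at most some $\Lambda=\tilde O(1)$.

**Lemma 3 (Cohort Lemma).** *On the good event, let $G$ be a cohort doubled in Step 5, with widths in $(c/2,c]$. Then*

$$\frac1{|G|}\sum_{x\in G}\Delta_x\le8\Lambda c,\qquad\text{and}\qquad\bar\Delta_x\le64Hc\quad\text{for all }x\in G.$$

*Proof.* The weights sum to $H$, at most $S$ of them are positive, and all active widths are at most $\epsilon_k$. The pairs excluded in Step 5 therefore contribute at most $\epsilon_k/16+\epsilon_k/16<Z/2$ to $Z$.

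Let the weights in $G$ lie in $(\omega/2,\omega]$. The choice of $G$ gives $|G|\omega c\ge Z/(2\Lambda)$, while (2) gives $(\omega/2)\sum_{x\in G}\Delta_x\le2Z$. Together these prove the first claim.

By Step 2, every member of $G$ lies at an unsettled state. That state has an active suboptimal action, and all of its active actions have gap at most $4\epsilon_k$. Thus $\bar\Delta_x\le4\epsilon_k\le64Hc$. ∎

The first claim says that few members of a cohort have a large gap. The second says that every member, optimal or not, contributes substantially to $\mathcal I_q$. Balancing the two gives a fractional exponent.

**Theorem 2 (Upper Bounds).** *With probability at least $1-\delta$, COHORT returns $\pi^\star$ and satisfies the following for all $q\in[0,1]$.*

*(a) Every suboptimal pair has $N_x=\tilde O(H^2b_x)$. Hence $\mathrm{Cost}_q=\tilde O(H^2\mathcal R_q)$.*

*(b) The cost also satisfies*

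$$\mathrm{Cost}_q=\tilde O\Big(H^{\frac{2(2-q)}{3-q}}\,\mathcal I_q+SAH^{2+q}\Big).$$

*(c) The total number of samples is*

$$\tilde O\Big(\mathcal R_0+\sum_s\psi_{(s,\pi^\star(s))}(\Delta_{\min}/H)+SAH^2\Big).$$

The exponent in (b) is $4/3$ at $q=0$ and $1$ at $q=1$. Our main result is that the exponents in (a) and (b) are optimal. We also include a benchmark that ignores variances.

**Theorem 3 (Lower Bounds).** *Fix $q\in[0,1]$ and one of the following choices of benchmark $\mathcal B$ and exponent $\kappa$:*

$$\text{(a) }\ \mathcal B=\mathcal R_q,\ \ \kappa=2;\qquad\text{(b) }\ \mathcal B=\mathcal I_q,\ \ \kappa=\frac{2(2-q)}{3-q};\qquad\text{(c) }\ \mathcal B=\sum_x\bar\Delta_x^{\,q-2},\ \ \kappa=\frac{2(2-q)}{5-2q}.$$

*There is $\zeta=O(1/\log\log H)$ such that, for all sufficiently large $H$ and all $0<\eta\le H^{-8}$, there is a finite family of MDPs with horizon $H$ and the following properties.*

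*The members share one transition kernel and have $SA\le H^{1+\zeta}$. Each has a unique optimal policy, $\sigma_x\le1$, and $\eta/H\le\bar\Delta_x\le4H\eta$ for all $x$.*

*For every algorithm that returns $\pi^\star$ with probability at least $3/4$ on each member, there is a member on which*

$$\Pr\big(\mathrm{Cost}_q\ge H^{\kappa-\zeta}\mathcal B\big)\ge H^{-\zeta},\qquad\text{and hence}\qquad\mathbb E\,\mathrm{Cost}_q\ge H^{\kappa-2\zeta}\mathcal B .$$

The theorem rules out smaller exponents in expectation. By taking $\delta=1/H$, it also rules them out for high-probability bounds that are polylogarithmic in $1/\delta$. The algorithm may know the family and use unlimited computation.

**Idea of the Construction.** The proof is in Appendix C; the following sketch ignores factors $H^{o(1)}$.

The MDP has about $L$ noisy actions. Each stores one bit as a reward shift of size $\eta$, so reading a bit takes $\eta^{-2}$ samples. The bits are shares of a secret address. Other states implement a decoder for the shares using only maxima and averages. Since the process passes through the decoder repeatedly, the address changes certain values by $H\eta$. This makes the noisy actions at that address suboptimal, with gap $L\eta$. All other noisy actions are optimal, with margin $H\eta$.

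The agent must read about $L$ shares before learning anything about the address. It therefore risks spending $\eta^{-2}$ samples on an action whose bandit term is $(L\eta)^{-2}$. Taking $L=H$ gives the factor $H^2$. The identification benchmark contains an additional $L(H\eta)^{-2}$, so the ratio becomes $\min\{L^2,H^2/L\}$. This is largest at $L=H^{2/3}$.

## 6 Significance of the Bounds

**Allocation Versus Total Sample Complexity.** Theorem 2(c) recovers the variance-dependent branch of the total bound in [ZKB19, Eq. (10)], with a smaller constant term. Nothing here contradicts that bound. What fails is the reading of its summands as the samples that the pairs receive.

To see this, run BESPOKE on the family of Theorem 3(a), with $q=0$, $\eta=H^{-8}$, $\delta=1/H$ and accuracy $\eta/(4H)$. At this accuracy a successful run returns $\pi^\star$. The allocation claim would give $\mathrm{Cost}_0=\tilde O(\mathcal R_0+S^2AH^2)$ with probability $1-1/H$. On this family $\mathcal R_0=\Omega(H^{14})$, so the additive term is negligible and Theorem 3 contradicts the claim. If every state must have exactly $A$ actions, padding with zero-reward self-loops adds only $O(SAH)$ to $\mathcal R_0$.

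**Discounted Versus Finite-Horizon Problems.** The two models are often treated as interchangeable, with $H$ in place of $1/(1-\gamma)$. For the cost of ruling out an action, Proposition 1 and Theorem 3 separate them by $H^{2-o(1)}$. They also separate checking a proposed policy from finding it. A change-of-measure argument that applies equally to the checking problem therefore cannot detect this cost.

**The Role of Variances.** The loss is not an artifact of crediting some actions with low variance. Theorem 3(c) charges unit variance to every pair. It still forces a factor $H^{4/5-o(1)}$ over $\sum_x\bar\Delta_x^{-2}$ for suboptimal samples, and $H^{2/3-o(1)}$ over $\sum_x\bar\Delta_x^{-1}$ for regret.

## 7 Related Literature and Conclusion

**Related Literature.** Worst-case results for the generative model concern the total number of samples [GMK13; ZC26]. So do the instance-dependent results for episodic identification in [ATK23; Nar+24; KJ26].

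The closest works are [ZKB19] and [AP21]. We take from the first the halving schedule, the variance correction in (1), and the comparison of visit-weighted widths with visit-weighted gaps. The second gives an allocation in which the weight of a suboptimal pair depends on local quantities, with guarantees as $\delta\to0$. Similarly, the asymptotically optimal regret in ergodic MDPs is a sum of local terms [BK97], though not in general communicating MDPs [BM25]. Our lower bounds concern moderate confidence and are consistent with these limits. For bandits, identification with minimal regret is studied in [YTJ24].

Action elimination for MDPs goes back to [EMM06], and Theorem 2(a) is the factor one expects from that approach. The new fact is that it cannot be improved. Proposition 1 is elementary. Resolving later decisions first and using rollouts through them appears in [Du+20; XMD21].

The lower bound borrows three tools. Secret sharing from linear codes is classical [Mas93], and large dual distance is a standard source of query lower bounds [BHR05]. Forming an address from logarithmically many hard instances resembles the cheat-sheet method [ABK16]. Modifying the sampling process to obtain moderate-confidence bounds is in the spirit of [SJR17].

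**Conclusion.** Even when every state is accessible and optimal actions are free, a discounted MDP is polynomially harder than the bandit problems at its states. We have determined the exponents for both variance-aware benchmarks and attained them with one algorithm.

Two questions remain open. Our lower bounds lose $H^{O(1/\log\log H)}$ rather than a polylogarithmic factor. Also, we do not claim that Theorem 3(c) is tight: for suboptimal samples and variances at most one, our results place that leading-order exponent between $4/5$ and $4/3$.

## A Concentration Inequalities

We use [MP09, Theorems 3 and 10]. Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,H]$, with $n\ge2$, variance $\sigma^2$, sample mean $\bar Y$ and unbiased sample variance $\tilde\sigma^2$. Each of the following fails with probability at most $2e^{-\iota}$:

$$|\bar Y-\mathbb EY|\le\sigma\sqrt{\frac{2\iota}n}+\frac{H\iota}{3n},\qquad|\tilde\sigma-\sigma|\le H\sqrt{\frac{2\iota}{n-1}}. \tag{3}$$

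**Proof of Lemma 2.** Apply (3) to $Y=R+\gamma V^\star(s')$ for every pair and every $n=2^j$, with $\iota=\iota_n$. The total failure probability is at most $\sum_{j\ge1}\delta/(2j^2)<\delta$. This event does not involve $U$.

The sample standard deviation is a seminorm, and it is at most $\epsilon$ on numbers in $[0,\epsilon]$. Hence $|\hat\sigma_x-\sigma_x|\le\epsilon+2H\sqrt{\iota_n/n}$. Substituting into (3) proves part 1, because $2\sqrt2+1/3<4$. Substituting into (1) gives

$$CI_x\le\sigma_x\sqrt{\frac{2\iota_n}n}+2\epsilon\sqrt{\frac{2\iota_n}n}+\frac{7H\iota_n}n .$$

If $CI_x>c$, one of these three terms exceeds $c/3$. Therefore $n\le\iota_n\max\{18\sigma_x^2/c^2,\ 72\epsilon^2/c^2,\ 21H/c\}$, which proves part 2. ∎

## B Upper Bounds

For $q\in[0,1]$ and $c,c'>0$, the definition of $\psi_x$ gives

$$c^q\psi_x(c)\le\max\{1,(c'/c)^{2-q}\}\;c'^{\,q}\psi_x(c'). \tag{4}$$

### B.1 Proof of Theorem 1

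The invariant $0\le U_k-V^\star\le\epsilon_k$ holds for $k=1$. Suppose it holds in episode $k$. At the test in Step 1, Lemma 2 gives

$$Q^\star_x-\epsilon_k\le\hat r_x+\gamma\hat p_x^\top U_k\le Q^\star_x+2\epsilon_k. \tag{5}$$

For an optimal pair the left side is at least $U_k(s)-2\epsilon_k$, so the pair survives. Any surviving pair has $Q^\star_x+2\epsilon_k\ge V^\star(s)-2\epsilon_k$, so $\Delta_x\le4\epsilon_k$. If the episode ends in Step 4, then (2) gives $0\le U_{k+1}-V^\star\le2Z\le\epsilon_{k+1}$. This completes the induction.

It follows that every pair active at the start of episode $k$ satisfies

$$\max\{\Delta_x,\Delta_{\min}\}\le8\epsilon_k. \tag{6}$$

For $k=1$ this holds because gaps are at most $H$. For $k>1$, both $x$ and some suboptimal pair survived the previous episode.

Every doubling in episode $k$ occurs at a pair with $CI_x>\epsilon_k/(16H)$. By Lemma 2, its count before the doubling satisfies

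$$n\le72\,\iota_n\max\{\psi_x(\epsilon_k/(16H)),\ 256H^2\}. \tag{7}$$

Since $\sigma_x\le H$ and $\iota_n$ grows doubly logarithmically in $n$, (6) and (7) bound all counts by a polynomial in $S,A,H,1/\delta,1/\Delta_{\min}$. Each pair is therefore doubled $\tilde O(1)$ times.

The pairs excluded in Step 5 contribute at most $\epsilon_k/8<Z$, so that step always doubles some pair. Thus each planning call either ends an episode or is followed by a doubling. By (6) there are $\tilde O(1)$ episodes. The algorithm stops after $\tilde O(SA)$ planning calls, with only the optimal actions active. ∎

### B.2 Proof of Theorem 2

Work on the good event. Part (a) follows from (6), (7), (4) with $q=0$, and $b_x\ge1$.

For the other parts, call a doubling *small* if its initial count satisfies $n\le72\cdot1024\,\iota_nH^2$. The initial samples and the small doublings use $\tilde O(H^2)$ samples per pair. Since gaps are at most $H$, they account for the additive terms in (b) and (c).

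A suboptimal pair is doubled in Steps 1 and 2 only when $CI_x>\epsilon_k\ge\Delta_x/8$. By Lemma 2, these doublings use $\tilde O(b_x)$ samples.

It remains to treat a cohort $G$ whose doubling is not small. Let its common count be $n$ and its widths lie in $(c/2,c]$. Since $c/2>\epsilon_k/(32H)$, Lemma 2 gives

$$n\le72\,\iota_n\psi_x(c/2)\le288\,\iota_n\psi_x(c)\qquad\text{for all }x\in G. \tag{8}$$

**Part (b).** Set $L=H^{(2-q)/(3-q)}$ and split the suboptimal members of $G$ at gap $Lc$. By (8) and (4), a member with $0<\Delta_x\le Lc$ costs

$$n\Delta_x^q\le288\,\iota_nL^2\,b_x\Delta_x^q .$$

A member with $\Delta_x>Lc$ has $\Delta_x^q\le(Lc)^{q-1}\Delta_x$. By Lemma 3, (8) and (4), these members together cost at most

$$n(Lc)^{q-1}\cdot8\Lambda c|G|=8\Lambda L^{q-1}\sum_{x\in G}nc^q\le8\Lambda L^{q-1}\cdot288\,\iota_n(64H)^{2-q}\sum_{x\in G}b_x\bar\Delta_x^q .$$

Our choice of $L$ makes $L^{q-1}H^{2-q}=L^2$. The cohort therefore costs $\tilde O(L^2)\sum_{x\in G}b_x\bar\Delta_x^q$. Each pair belongs to $\tilde O(1)$ doubled cohorts, so summing over cohorts proves (b).

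**Part (c).** By (6) and (7), an optimal pair receives $\tilde O(\psi_x(\Delta_{\min}/H)+H^2)$ samples in total.

By Lemma 3, at least half of the members of $G$ have $\Delta_x\le16\Lambda c$. Charge the $n|G|$ new samples to those members, at most $2n$ each. By (8) and (4), a suboptimal member is charged $\tilde O(b_x)$. An optimal member is charged at most twice the samples it receives. Summing over cohorts proves (c). ∎

### B.3 Proof of Proposition 1

Both procedures use accuracies $\epsilon_k=H2^{1-k}$. Rollouts of a fixed policy $\pi$ give a function $U$ with $0\le U-V^\pi\le\epsilon_k$: estimate each value within $\epsilon_k/2$ by Hoeffding's inequality, truncating the rollouts in the discounted case, and add $\epsilon_k/2$. Use fresh samples for the rollouts, with total failure probability $\delta/2$, and apply Lemma 2 with $\delta/2$.

**Part 1.** The proof of Lemma 2 applies with $\gamma=1$, since returns lie in $[0,H]$. Process the layers from last to first. When a layer is processed, $\pi^\star$ is already known on all later layers. Rollouts therefore supply $U$ on the next layer using only optimal actions.

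In round $k$, double the active pairs of the layer until $CI_x\le\epsilon_k$. Deactivate those whose estimate $\hat r_x+\hat p_x^\top U$ is more than $3\epsilon_k$ below the best active estimate at their state. Continue until the layer is settled.

By (5), the optimal action survives and every survivor has gap at most $6\epsilon_k$. A suboptimal pair is thus doubled only when $CI_x>\epsilon_k\ge\Delta_x/12$. Lemma 2 gives $N_x=\tilde O(b_x)$.

**Part 2.** Lemma 2 also holds with $V^\pi,Q^\pi$ in place of $V^\star,Q^\star$. In round $k$, obtain $U$ from rollouts of $\pi$. Apply the doubling and the test of Step 1 to the pairs not used by $\pi$, and accept once all of them are deactivated.

By the analogue of (5), a deactivated pair has $Q^\pi_x<V^\pi(s)$. Acceptance therefore implies that $\pi$ is optimal. If $\pi=\pi^\star$, the rollouts use only optimal actions, and $x$ is deactivated once $4\epsilon_k<\Delta_x$. Lemma 2 again gives $N_x=\tilde O(b_x)$. ∎

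## C Lower Bounds

Throughout this appendix $H$ is sufficiently large. We write $f\lessapprox g$ if $f\le H^{O(1/\log\log H)}g$, and $f\approx g$ if this holds in both directions.

### C.1 The Family of MDPs

**Parameters.** Let $B$ be the largest power of two not exceeding $\sqrt{\log H}$. Let $L=B^t$ be the largest power of $B$ not exceeding $H^{\kappa/2}$, and note that $1/3\le\kappa/2\le1$. Set

$$d=B/64,\qquad D=d^t,\qquad m=1+\log_2L,\qquad\lambda=H/L,\qquad\mu=1-1/L,$$

$$K=L(\gamma^{-t}-\mu^2),\qquad E=\frac{\lambda D}{K-1+\frac1{2m}},\qquad\tau=\Big(1-\frac1{2m}\Big)E .$$

These choices give $KE=\tau+\lambda D$.

We have $t=O(\log H/\log\log H)$, so $D\approx L\approx H^{\kappa/2}$. Also $K=L(\gamma^{-t}-1)+2-1/L$ and $\gamma^{-t}-1\le2t/H$. Hence $K\ge1$, and the denominator of $E$ lies in $[1/2,\,2t+2]$. It follows that

$$E\approx H,\qquad E\le2H,\qquad\lambda\le\frac E{16m},\qquad L\ge16m. \tag{9}$$

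**A Code.** Fix a subspace $\mathcal C\subset\mathbb F_2^B$ of dimension $B/2$ such that every nonzero vector of $\mathcal C$ and of $\mathcal C^\perp$ has weight at least $4d=B/16$.

Such a subspace exists. A uniformly random one contains a given nonzero vector with probability at most $2^{-B/2}$, and so does its dual. There are at most $2^{0.34B}$ vectors of weight at most $B/16$, so a union bound applies.

The condition on $\mathcal C^\perp$ implies that any fewer than $4d$ coordinates of a uniform codeword are jointly uniform. Let $e\in\mathbb F_2^B$ have ones in exactly its first $d$ coordinates.

**Hidden Bits.** Take $2m$ complete $B$-ary trees of depth $t$, indexed by $(i,j)\in[m]\times\{0,1\}$. Every node $v$ receives a bit $y_v$ as follows.

- Draw an *address* $z\in\{0,1\}^m$ uniformly.
- Call tree $(i,j)$ *high* if $z_i=j$, and *low* otherwise. The root bit is $1$ in a high tree and $0$ in a low tree.
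- For each internal node $v$, draw $u^v\in\mathcal C$ uniformly and independently. The bits of its $B$ children form the vector $u^v+y_ve$.

The $L=2^{m-1}$ leaves of tree $(i,j)$ have fixed, public, distinct labels, namely the strings $\ell\in\{0,1\}^m$ with $\ell_i\ne j$. A leaf *matches* if its label is $z$. Each low tree has exactly one matching leaf, and high trees have none.

**States and Actions.** The states are the pairs $(v,\beta)$, where $v$ is a node and $\beta\in\{0,1\}$ is a *claim* about its bit. The claim is true if $\beta=y_v$. The *entrance* of a tree is its root with claim $1$. Every mean reward has the form $\tfrac12+\eta r^0$.

- At an internal node the actions are the codewords $u\in\mathcal C$, with $r^0=0$. The next state is a uniformly random child, say the $i$-th, with claim $u_i+\beta e_i$.
- At a leaf, the action **stay** has $r^0=0$ if the claim is true and $r^0=-1$ otherwise. It remains at the same state with probability $(1-1/\lambda)/\gamma$, and otherwise moves to the entrance of the same tree.
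- At a leaf with label $\ell$, the action **exit** has $r^0=-\tau$. It moves to the entrance of tree $(i,\ell_i)$ for a uniformly random $i\in[m]$.

The stay probability lies in $[0,1]$ because $1\le\lambda\le H$, and the rewards lie in $[0,1]$ by (9). Stay rewards are Bernoulli and independent of the next state. All other rewards are deterministic.

The family consists of the MDPs given by all outcomes of $z$ and $(u^v)$. Its members differ only in the stay rewards. They have $S\le8mL$ and $A=2^{B/2}\approx1$.

The depth of the trees is what keeps $A$ small. A single code of length $L$ would need exponentially many actions, and the lower bound could then be absorbed in powers of $\log A$.

### C.2 The Optimal Policy

In this subsection values and gaps refer to the rewards $r^0$. Actual values are $H/2+\eta V$, and actual gaps are $\eta$ times those below.

**Lemma 4 (Optimal Policy and Gaps).** *The unique optimal policy plays $u^v$ at both states of each internal node $v$, exits at matching leaves, and stays at all other leaves. Its values lie in $[-3H,0]$, and all gaps are at most $4H$. Moreover:*

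1. *At a matching leaf, stay has gap in $[E/(4m\lambda),\,E/(m\lambda)]$, which is $\approx L$.*
2. *At any other leaf, exit has gap at least $E/(4m)\approx H$.*
3. *At an internal node, every other action has gap at least $\lambda(\gamma/64)^t\approx\lambda$.*

*Proof.* Let $V,Q$ be the value functions of the stated policy. We show that every other action has $Q<V$ by the stated amount. This proves both optimality and uniqueness.

*Values.* Consider a leaf state $s$ in a tree whose entrance has value $W$. Its stay action satisfies

$$Q(s,\text{stay})=r^0+\Big(1-\frac1\lambda\Big)V(s)+\frac\mu\lambda W. \tag{10}$$

At a nonmatching leaf this gives $V(s)=\lambda r^0+\mu W$.

Under the action $u^v$, a true claim produces true claims at all children. A false claim produces false claims at exactly the first $d$ children. Starting from an entrance, the policy therefore reaches a uniform leaf after $t$ steps. In a high tree the claim there is always true. In a low tree it is false at exactly $D$ leaves.

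In a high tree $W=\gamma^t\mu W$, so $W=0$. An exit from a matching leaf leads only to high trees, so both states of that leaf have value $-\tau$.

In a low tree, let $\chi\in\{0,1\}$ indicate whether the matching leaf is among the $D$ leaves reached with a false claim. Then

$$W=\gamma^t\Big(-\frac\tau L-\frac{\lambda(D-\chi)}L+\mu^2W\Big).$$

Thus $-KW=\tau+\lambda(D-\chi)=KE-\lambda\chi$, and $W\in[-E,-E+\lambda]$.

All values now lie in $[-E-\lambda,0]\subset[-3H,0]$. All action values are at least $-4H$, so no gap exceeds $4H$.

*Matching leaves.* By (10),

$$\lambda\big(V(s)-Q(s,\text{stay})\big)=-\tau-\lambda r^0-\mu W .$$

By (9), the right side is at least $\frac E{2m}-\frac EL-\lambda\ge\frac E{4m}$ and at most $\frac E{2m}+\lambda\le\frac Em$.

*Other leaves.* Here $V(s)\ge-E-\lambda$. At least one of the $m$ destinations of the exit is low, and no entrance has positive value. Since $\gamma(E-\lambda)\ge7E/8$,

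$$Q(s,\text{exit})\le-\tau-\frac{7E}{8m}=-E-\frac{3E}{8m}.$$

The difference is at least $\frac{3E}{8m}-\lambda\ge\frac E{4m}$.

*Internal nodes.* Let $F_v=V(v,y_v)-V(v,1-y_v)$ be the penalty for a false claim. It equals $\lambda$ at nonmatching leaves and $0$ at matching leaves. At an internal node it is $\gamma/B$ times the sum of the penalties of the first $d$ children.

Put $f_h=\lambda(\gamma/64)^h$. By induction, a node of height $h$ has $F_v=f_h$, unless its subtree contains the matching leaf. In that case $0\le F_v\le f_h$.

Consider a state $(v,\beta)$ of height $h\ge1$. The action $u$ gives false claims to the children in the support of $u+u^v+(\beta+y_v)e$. Its action value is a quantity independent of $u$, minus $\gamma/B$ times the sum of their penalties.

For $u=u^v$ this sum is at most $df_{h-1}$. For $u\ne u^v$ the support has size at least $4d-d=3d$. At most one child has a reduced penalty, so the sum is at least $(3d-1)f_{h-1}$. The gap is therefore at least $\frac\gamma B(2d-1)f_{h-1}\ge f_h\ge f_t$. ∎

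### C.3 The Address Is Hidden

**Lemma 5 (Few Leaves Reveal Nothing).** *For any fixed set $T$ of fewer than $D$ leaves, the bits $(y_v)_{v\in T}$ are independent of $z$.*

*Proof.* We show by induction on $h$ that, for fewer than $d^h$ leaves below a node $v$ of height $h$, the conditional law of their bits given $y_v$ does not depend on $y_v$. For $h=0$ the set is empty.

For $h\ge1$, call a child *crowded* if its subtree contains at least $d^{h-1}$ of the chosen leaves. Fewer than $d$ children are crowded. Given the bits of all children, their subtrees are independent. By induction, the law of the chosen bits then depends only on the bits of the crowded children. Those are fewer than $d$ coordinates of $u^v+y_ve$, so they are uniform for either value of $y_v$.

Given $z$, the trees are independent, and each depends on $z$ only through its root bit. Applying the claim to every root proves the lemma. ∎

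**Lemma 6 (A Suboptimal Action Is Oversampled).** *Let $\theta=D/(40mL)$. Suppose an algorithm returns $\pi^\star$ with probability at least $3/4$ on every member of the family. On some member, with probability at least $D/(8mL)$, it samples a stay action of a matching leaf more than $\theta^2/(8\eta^2)$ times.*

*Proof.* Draw the member as in Section C.1, and put $n_0=\lfloor\theta^2/(8\eta^2)\rfloor$. Say that the algorithm *opens* a leaf when it first requests sample number $n_0+1$ from either of the two stay actions of that leaf.

*Replacing noise by erasures.* Let $\nu_y$ be the joint law of the first $n_0$ rewards of both stay actions at a leaf with bit $y$. The Kullback-Leibler divergence between Bernoulli$(1/2)$ and Bernoulli$(1/2-\eta)$ is at most $8\eta^2$ in either order. By Pinsker's inequality, the total variation distance between $\nu_0$ and $\nu_1$ is at most $\sqrt{8n_0}\,\eta\le\theta$.

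We can therefore write $\nu_y=(1-\theta)\nu+\theta\nu'_y$, where the law $\nu$ does not depend on $y$. Mark each leaf independently with probability $\theta$. Generate its first rewards from $\nu'_y$ if it is marked, and from $\nu$ otherwise. This reproduces the true law of the samples. To simulate the run, we need the bit of a leaf only if the leaf is marked or has been opened.

*Truncating the run.* The expected number of marked leaves is $2mL\theta=D/20$. Abort if there are at least $D/2$ of them, which has probability at most $1/10$. Otherwise, simulate until the algorithm halts or opens its $\lceil D/2\rceil$-th leaf. In the latter case, stop before answering the request.

This simulation reads fewer than $D$ leaf bits. Condition on the marks and all other randomness used by the algorithm and the simulator, which are independent of the hidden bits. The simulation is then a decision tree, and each branch fixes the values of fewer than $D$ bits. By Lemma 5, the probability of each branch is the same for every $z$. The truncated run is therefore independent of $z$.

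*Conclusion.* The optimal policy determines $z$ through its exits. By independence, the probability that the algorithm halts correctly within the truncated run is at most $2^{-m}$. Hence the truncated run opens $\lceil D/2\rceil$ leaves with probability at least

$$\frac34-\frac1{10}-2^{-m}\ge\frac12 .$$

Each label occurs in exactly $m$ trees, so these leaves carry at least $D/(2m)$ distinct labels. The address is independent of them and uniform on $2^m=2L$ strings. A matching leaf is thus opened with probability at least

$$\frac12\cdot\frac D{2m}\cdot\frac1{2L}=\frac D{8mL}.$$

This is an average over the family, so it holds for some member. ∎

### C.4 Proof of Theorem 3

Lemma 4 gives uniqueness and $\eta/H\le\bar\Delta_x\le4H\eta$. It also shows that the next-state value has variance at most $9H^2\eta^2$ at every pair. The reward variance is at most $1/4$ for stay actions and zero elsewhere. In particular, $\sigma_x\le1$.

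**The cost.** Both $\theta$ and $D/(8mL)$ are $\approx1$. By Lemmas 4 and 6, on some member and with probability $\approx1$,

$$\mathrm{Cost}_q\gtrapprox\eta^{-2}(L\eta)^q=L^2(L\eta)^{q-2}. \tag{11}$$

Since $L^2\approx H^\kappa$, it remains to show that $\mathcal B\lessapprox(L\eta)^{q-2}$ in each case.

**Terms other than reward variance.** The next-state variance and the term $H/\bar\Delta_x$ contribute to $\mathcal I_q$, and hence to $\mathcal R_q$, at most

$$SA\,(4H\eta)^q\Big(9H^4+\frac{H^2}\eta\Big)\le8H^5\eta^{q-1}\le(L\eta)^{q-2}.$$

Here we used $SA\le H^2$, $\eta\le H^{-8}$ and $L\le H$. For (a) and (b), only the reward variance of the stay actions is left.

**Case (a).** Exactly $2m$ stay actions are suboptimal, and each has gap $\approx L\eta$. Hence $\mathcal R_q\lessapprox(L\eta)^{q-2}$.

**Case (b).** At most $4mL$ other stay actions remain. They are optimal and have $\bar\Delta_x\approx H\eta$. Hence

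$$\mathcal I_q\lessapprox(L\eta)^{q-2}+L(H\eta)^{q-2}.$$

In this case $L^{3-q}\le H^{2-q}$, so the second term is at most the first.

**Case (c).** The $4m$ pairs at matching leaves have $\bar\Delta_x\approx L\eta$. There are $\lessapprox L$ other pairs, and each has $\bar\Delta_x\gtrapprox\lambda\eta=H\eta/L$. Hence

$$\sum_x\bar\Delta_x^{\,q-2}\lessapprox(L\eta)^{q-2}+L(H\eta/L)^{q-2}.$$

In this case $L^{5-2q}\le H^{2-q}$, so again the second term is at most the first.

Combining each case with (11) proves the probability bound. The bound in expectation follows because the cost is nonnegative. ∎
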